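# Online Learning for Maximum Tardiness Needs Almost Full Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online minimization of maximum tardiness (OMMT), a learner orders the same $n$ jobs in each of $T$ rounds. Its largest cumulative tardiness is compared with $\alpha$ times that of the best fixed order. Chen, Hatano, and Takimoto showed that the optimal factor is $\alpha=\Theta(\log n)$ when every instance is revealed in full. We determine how this factor depends on the amount of feedback.

Suppose the learner sees all due dates, the tardiness of every job in its own schedule, and $B$ further bits of its choice per round. We prove that regret $\mathrm{poly}(n)\,T^{1-\delta}$ is impossible with $\alpha=n^{1-\varepsilon}/(B+1)\ge1$, for any fixed $\varepsilon,\delta>0$. The bound is unconditional, and it holds for an oblivious adversary with processing times in $\{0,1\}$. We match it with a learner that uses only $B$ bits per round and attains $\alpha=O((n/B)\log^3(nT))$. Hence, over polynomial horizons, $n^\beta$ bits per round give the optimal factor $n^{1-\beta+o(1)}$. In particular, bandit feedback raises the factor from $\Theta(\log n)$ to $n^{1-o(1)}$, although it still permits $\alpha=1$ in stochastic environments.

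## 1 Introduction

Minimizing the maximum tardiness on one machine is among the best understood scheduling problems, and Lawler's backward greedy rule solves it exactly [11]. Chen, Hatano, and Takimoto [3] recently introduced a repeated version, OMMT. In every round,

1. the learner commits to an order of $n$ jobs,
2. the processing times and due dates are disclosed, and
3. each job is charged its tardiness.

For adversarial instances, they obtained expected $\alpha$-regret $O(n^2\sqrt T)$ with $\alpha=O(\log n)$, and they showed that a logarithmic factor is necessary.

Their learner reads all $n$ processing times after every round. We ask how much of this information is needed. A scheduler might be told only how late each job was, or it might receive a short report from a remote machine. In familiar online learning problems, such restrictions increase the additive regret and leave the factor $\alpha$ unchanged. This holds for experts, for linear losses over combinatorial sets, and for vector costs with polynomially many actions.

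OMMT behaves differently. We allow the learner to see the due dates, its own tardiness vector, and an arbitrary $B$-bit function of the instance, with no limit on time or memory. For $\alpha=n^{1-\varepsilon}/(B+1)$, we construct sequences on which its expected $\alpha$-regret is at least $T/n^5$, for every polynomial horizon $T\ge n^5$ (Theorem 1). The guarantee of [3] therefore requires $n^{1-o(1)}$ bits per round, even on instances whose processing times take only $n$ bits to write down.

The lower bound is tight up to a factor $n^{o(1)}$ over the whole range of $B$. Under bandit feedback, sorting the jobs by accumulated tardiness gives $\alpha=n$ (Proposition 1). With $B$ bits and no other feedback, we obtain $\alpha=O((n/B)\log^3(nT))$ for arbitrary real processing times (Theorem 2). The additive term is polynomial in $n$ and polylogarithmic in $T$.

Both bounds rest on the fact that a job is on time exactly when enough work is scheduled after it. In the lower bound, a constant number of secret jobs suffices to protect a given job. A learner that cannot identify them needs about $\log n$ jobs instead, and we compound this gap over many layers. In the upper bound, the learner merges roughly $n/B$ random schedules from the back. Each job is then followed by enough extra work to compensate for the processing times that were not reported.

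### 1.1 Related Work

The closest work is [3], which considers full feedback only. Its algorithm builds on the reduction of Kesselheim and Singla [10] for online learning with vector costs. That reduction gives a logarithmic factor under bandit feedback as well, but with $n!$ actions its additive term is of order $\sqrt{n!\,T}$. Theorem 1 shows that this term cannot be made polynomial in $n$. To our knowledge, $\Omega(\log n)$ was the best previous lower bound on the factor for OMMT under any form of feedback.

For linear losses, bandit feedback is compatible with polynomial regret [2], and it preserves the factor of an approximation oracle [9]. Our $B$-bit model is that of Shamir [13], who proved an additive lower bound of $\Omega(\sqrt{dT/B})$ for $d$ experts and large $T$.

Several of our tools come from elsewhere. Steinhardt, Valiant, and Wager [14] showed that parities are hard to learn from short messages. Our Lemma 5 is a standard hypercontractive estimate of the kind used by Gavinsky et al. [4]. Goldwasser and Motwani [5] related scheduling with AND/OR constraints to monotone circuits. Amplifying a gap by composing monotone gadgets along a pseudorandom graph is an idea of Alekhnovich and Razborov [1]. Phases that progressively exempt coordinates from loss appear in [3, 10]. The sorting rule resembles the online algorithm for decision lists and nested differences [6].

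## 2 Preliminaries

Let $n\ge2$. A schedule is a permutation $\sigma\in\mathfrak S_n$, where $\sigma(i)$ is the position of job $i$. Write
$$X_i(\sigma):=\{j:\sigma(j)>\sigma(i)\}$$
for the set of jobs after $i$. An instance consists of processing times $p\in\mathbb R_{\ge0}^n$ and due dates $d\in\mathbb R_{\ge0}^n$. Put $p(X):=\sum_{j\in X}p_j$ and $\tau_i:=p([n])-d_i$. The loss of job $i$ is its tardiness divided by $n$:
$$\ell_i(\sigma)=\frac1n\bigl(\tau_i-p(X_i(\sigma))\bigr)_+ .\tag{1}$$
As in [3], all losses are assumed to lie in $[0,1]$, which means that $\tau_i\le n$. Throughout, $\|\cdot\|$ is the maximum norm, and $\mu(f):=\mathbb E_{\sigma\sim\mu}f(\sigma)$.

We use the following standard comparison.

**Lemma 1.** *Let $Y^{(1)},\dots,Y^{(T)}\in[0,1]^n$ be an adapted sequence, and let $\bar Y^{(t)}$ be the conditional mean of $Y^{(t)}$ given the past. Then*
$$\mathbb E\Bigl\|\sum_tY^{(t)}\Bigr\|\le2\,\mathbb E\Bigl\|\sum_t\bar Y^{(t)}\Bigr\|+\ln n,\qquad \mathbb E\Bigl\|\sum_t\bar Y^{(t)}\Bigr\|\le2\,\mathbb E\Bigl\|\sum_tY^{(t)}\Bigr\|+2\ln n .$$

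See Appendix A.1 for the proof.

### 2.1 The OMMT Model with Limited Feedback

The adversary fixes instances $(p^{(t)},d^{(t)})$, $t\in[T]$, in advance. A **$B$-bit learner** knows $n$ and $T$. In round $t$, it uses its earlier observations and private randomness to choose a schedule $\sigma^{(t)}$ and a map $\varphi_t$ from instances to $\{0,1\}^B$. It then observes $\varphi_t(p^{(t)},d^{(t)})$.

An **assisted** $B$-bit learner also observes $d^{(t)}$ and its own loss vector $\ell^{(t)}(\sigma^{(t)})$. A **bandit** learner observes only that loss vector, so it is a special assisted learner with $B=0$.

Performance is measured by $\alpha\text{-Reg}_T:=\mathrm{ALG}_T-\alpha\,\mathrm{OPT}_T$, where
$$\mathrm{ALG}_T:=\Bigl\|\sum_{t=1}^T\ell^{(t)}(\sigma^{(t)})\Bigr\|,\qquad \mathrm{OPT}_T:=\min_{\sigma\in\mathfrak S_n}\Bigl\|\sum_{t=1}^T\ell^{(t)}(\sigma)\Bigr\| .$$

## 3 Bandit OMMT

We begin with a baseline. The **sorting rule** schedules the jobs in nonincreasing order of the loss they have accumulated so far.

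**Proposition 1.** *The sorting rule satisfies $\mathrm{ALG}_T\le n\,\mathrm{OPT}_T+n$ on every sequence. If the instances are i.i.d., its expected $1$-regret is $O(\sqrt{nT\log(nT)})$.*

See Appendix A.2 for the proof. Thus bandit feedback does not affect the factor in stochastic environments. In adversarial environments, the factor $n$ turns out to be almost optimal.

## 4 Adversarial OMMT with Limited Feedback

### 4.1 Lower Bound on $\alpha$-Regret

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $c\ge5$, and let $n$ be sufficiently large. Suppose that $n^5\le T\le n^c$ and*
$$\alpha:=\frac{n^{1-\varepsilon}}{B+1}\ge1 .$$
*For every assisted $B$-bit learner, there is a fixed sequence with processing times in $\{0,1\}$ and due dates in $\{0,\dots,n\}$ on which*
$$\mathbb E[\alpha\text{-Reg}_T]\ge T/n^5 .$$

Taking $T=n^c$ for an integer $c>(a+5)/\delta$ rules out any regret bound of the form $O(n^aT^{1-\delta})$.

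**Parameters.** Set $\eta:=\varepsilon/4$, and define
$$b:=B+1+\lceil\log_2n\rceil,\qquad m:=\lceil bn^\eta\rceil,\qquad k:=\lceil4(c+5)/\eta\rceil,$$
$$L:=\lfloor\log_2n\rfloor,\qquad g:=\eta L/4,\qquad r:=\lceil\ln n/\ln g\rceil,$$
$$M:=\Bigl\lfloor\frac n{4r}\Bigr\rfloor,\qquad K:=\Bigl\lfloor\frac M{mn^\eta}\Bigr\rfloor,\qquad w:=2k^r,\qquad P:=\Bigl\lfloor\frac n{2w}\Bigr\rfloor,\qquad\gamma:=\frac1{2n^3}.$$
There will be $P$ phases, each using $r$ layers of $M$ jobs. In each phase, the comparator lets at most $w$ jobs be late, while the learner pays roughly as if $K$ jobs were late.

Since $k$ is constant and $r=O(\log n/\log\log n)$, we have $w=n^{o(1)}$. Moreover, $K\ge\alpha n^{\varepsilon/2-o(1)}$, uniformly in $B$. For large $n$, it follows that
$$g>1,\qquad k\le m\le M,\qquad16\le K\le n,\qquad PK/n\ge12\alpha .\tag{2}$$

Consecutive layers are joined by an expander.

**Lemma 2.** *There are $m$-element sets $\Gamma(x)\subseteq[M]$, for $x\in[M]$, with the following property. If $Y\subseteq[M]$ and $1\le|Y|\le K$, then fewer than $|Y|/g$ indices $x$ satisfy $|\Gamma(x)\cap Y|\ge L$.*

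See Appendix A.3 for the proof.

**The construction.** We describe a random sequence that does not depend on the learner. It has $P$ phases of $T':=\lfloor T/P\rfloor$ rounds each. In the leftover rounds, all processing times and due dates are zero. At most $w$ jobs are *retired* after each phase, so at least $n/2$ jobs are always unretired.

At the start of a phase, select by a fixed rule disjoint sets of unretired jobs
$$V_0=\{o\},\ V_1,\dots,V_r,\qquad |V_1|=\dots=|V_r|=M .$$
Call $o$ the *root*, the jobs of $V_r$ the *leaves*, and the jobs of $V_0\cup\dots\cup V_{r-1}$ the *gates*. Identify each of $V_1,\dots,V_r$ with $[M]$, and give the root index $1$. Lemma 2 then assigns to each gate $x\in V_j$ a set $\Gamma(x)\subseteq V_{j+1}$. Independently for each gate, draw a *secret* $S(x)$ uniformly from the $k$-element subsets of $\Gamma(x)$.

Given the secrets, the rounds of the phase are independent and of two kinds.

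- With probability $\gamma$, the round is a **leaf round**. The root has processing time $1$, and all other jobs have processing time $0$. The leaves have due date $0$, and all other jobs have due date $n$.
- Otherwise, the round is a **test** of a uniformly random gate $x$. Draw $A\subseteq\Gamma(x)$ uniformly, subject to $|A\cap S(x)|$ being odd. The jobs of $A\cup\{o\}$ have processing time $1$, and all others have processing time $0$. Set $d_x:=|A|$, and give all other jobs due date $n$.

In a leaf round, exactly the leaves after $o$ are late. In a test, only $x$ can be late, and
$$x\text{ is late}\iff(A\cup\{o\})\cap X_x(\sigma)=\emptyset .\tag{3}$$
Every late job has tardiness exactly $1$.

The *witness* $W$ of the phase is the smallest set that contains $o$ and contains $S(x)$ for each gate $x\in W$. Its size is at most $1+k+\dots+k^r\le w$. The jobs of $W$ are retired when the phase ends.

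**Lemma 3.** $\mathbb E[\mathrm{OPT}_T]\le3\gamma T'/n$.

*Proof.* Let $W_q$ be the witness of phase $q$. Let $\sigma^\star$ process first the jobs that are never retired, and then $W_P,W_{P-1},\dots,W_1$. Within each witness, order the jobs by increasing layer.

Consider phase $q$. Its layers avoid $W_1,\dots,W_{q-1}$, so the jobs of these layers that follow its root $o$ are exactly $W_q\setminus\{o\}$. A gate outside $W_q$ is followed by $o$. A gate $x\in W_q$ is followed by all of $S(x)$, and $S(x)$ meets $A$ in every test of $x$. By (3), no test causes any tardiness.

In a leaf round of phase $q$, only jobs of $W_q$ are late. The witnesses are disjoint, so $n\,\mathrm{OPT}_T$ is at most the largest number of leaf rounds in one phase. By Lemma 1, with one coordinate per phase, the expectation of this maximum is at most $2\gamma T'+\ln n$. Finally, $T'\ge n^4$ gives $\gamma T'\ge n/2\ge\ln n$. ∎

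To analyze the learner, we compare a phase with a **null phase**, in which every test draws $A$ uniformly from all subsets of $\Gamma(x)$. A null phase does not depend on the secrets, and no schedule performs well in it.

**Lemma 4.** *For every schedule $\sigma$, the expected sum of all tardinesses in one round of a null phase is at least $\gamma K$.*

*Proof.* Let $Y_j:=V_j\cap(\{o\}\cup X_o(\sigma))$. If $|Y_r|\ge K$, leaf rounds alone contribute $\gamma K$. Assume therefore that $|Y_r|<K$.

We claim that for some $j<r$, some gate $x\in Y_j$ has $|\Gamma(x)\cap Y_{j+1}|<L$. Suppose not. Since $Y_0=\{o\}$, every $Y_j$ is then nonempty. By Lemma 2, for each $j<r$ we have $|Y_{j+1}|>K$ or $|Y_{j+1}|>g|Y_j|$. Induction gives $|Y_r|\ge\min\{K,g^r\}=K$, a contradiction.

For this gate $x$, we have $X_x(\sigma)\subseteq X_o(\sigma)$. Thus $X_x(\sigma)$ excludes $o$ and contains fewer than $L$ jobs of $\Gamma(x)$. The gate is tested with probability at least $1/(2n)$. By (3), it is then late with probability at least $2^{-L}\ge1/n$. Its expected tardiness is therefore at least $1/(2n^2)=\gamma n\ge\gamma K$. ∎

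It remains to show that the learner cannot distinguish a true phase from a null phase. Write $\mathrm{TV}$ for total variation distance.

**Lemma 5.** *Let $\psi$ be a function on the subsets of $[m]$ that takes at most $2^b$ values. Let $\nu$ be the law of $\psi(A)$ for uniform $A$, and let $\nu_S$ be its law conditioned on $|A\cap S|$ being odd. For a uniformly random $k$-element set $S$,*
$$\mathbb E_S\,\mathrm{TV}(\nu_S,\nu)\le(bk/m)^{k/2}.$$

See Appendix A.4 for the proof. For our parameters and large $n$, the right-hand side is at most $n^{-\eta k/4}\le n^{-c-5}$.

*Proof of Theorem 1.* Fix a phase, and condition on the learner's private randomness and on all earlier phases. The learner is now deterministic, the layers are fixed, and the current secrets remain independent and uniform. The *transcript* of the phase records, for each round, its kind, the tested gate if there is one, and everything the learner observes.

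Fix the transcript before some round, and suppose that this round tests $x$. The due dates are determined by $|A|$, and the learner's loss vector is determined by whether $x$ is late. The observation is thus a function of $A$ with at most
$$(m+1)\cdot2\cdot2^B\le2^b$$
values, so Lemma 5 applies to it. Leaf rounds give the same observation in the true and null phases.

For fixed secrets, couple the true and null transcripts optimally, round by round, until they first differ. Their total variation distance is at most the sum, over rounds, of the expected one-round distances, where the expectation is over the *null* history. That history is independent of the secrets. Averaging over the secrets therefore bounds the distance by $T'n^{-c-5}\le n^{-5}$.

The learner's total tardiness in the phase is a function of the transcript, with values in $[0,nT']$. By Lemma 4, its expectation in the true phase is at least
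$$\gamma KT'-n^{-4}T'\ge\gamma KT'/2 .$$
Sum over the phases. Since $\mathrm{ALG}_T$ is at least the total tardiness divided by $n^2$,
$$\mathbb E[\mathrm{ALG}_T]\ge\frac{\gamma KPT'}{2n^2}.$$
By Lemma 3 and (2), we have $\alpha\,\mathbb E[\mathrm{OPT}_T]\le\gamma KPT'/(4n^2)$. Using $PT'\ge T/2$, we conclude that
$$\mathbb E[\alpha\text{-Reg}_T]\ge\frac{\gamma KT}{8n^2}=\frac{KT}{16n^5}\ge\frac T{n^5}.$$
The random sequence is independent of the learner's randomness, so some fixed realization satisfies the same bound. ∎

### 4.2 Reduction to a Full-Information Problem

We now show that the dependence on $B$ in Theorem 1 is correct. Given a distribution $\mu$ on $\mathfrak S_n$, we define optimistic losses that can be described by short messages. We then construct a random schedule whose true loss is bounded in terms of them.

Let $\kappa\in[n]$ be the number of processing times that a message may contain. Set
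$$h:=\lceil\log_2(4n)\rceil,\qquad J:=n(h+1),\qquad\lambda:=\lceil2\ln(4nJT)\rceil,\qquad N:=\lceil32n\lambda/\kappa\rceil .$$

**Rounding.** Replace $p_j$ by $\min\{p_j,n\}$ rounded up to a multiple of $1/T$. Replace $\tau_i$ by $(\tau_i)_+$ rounded down to a multiple of $1/T$. Since $\tau_i\le n$, formula (1) now gives a loss $\tilde\ell$ with
$$\ell_i-1/T\le\tilde\ell_i\le\ell_i .$$
For the rest of Section 4, $p$ and $\tau$ denote the rounded values.

**Stages.** We define vectors $a^0,a^1,\ldots$ that depend only on $\mu$. Start with $a^0:=0$. Given $a^s$, let
$$\omega_s(X):=\sum_{j\in X}\frac1{a^s_j},\qquad D_s(\sigma):=\{i:\omega_s(X_i(\sigma))\le8n\},$$
where $1/0:=\infty$. The set $D_s(\sigma)$ is a nonempty suffix of $\sigma$. Let $a^{s+1}_j$ be $\Pr_{\sigma\sim\mu}[j\in D_s(\sigma)]$, rounded down to the grid $\{0,2^{-h},2^{-h+1},\dots,1\}$.

By induction, $a^s$ and $D_s(\sigma)$ are nondecreasing in $s$. Each coordinate increases at most $h+1$ times, and the sequence is constant once it repeats. Hence $a^{J+1}=a^J$.

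**Lemma 6.** $\Pr_{\sigma\sim\mu}[D_J(\sigma)=[n]]\ge1/2$.

*Proof.* Since $a^{J+1}=a^J$, a job with $a^J_j=0$ belongs to $D_J(\sigma)$ with probability less than $1/(4n)$. Thus $D_J(\sigma)$ contains such a job with probability at most $1/4$.

Every other job belongs to $D_J(\sigma)$ with probability at most $2a^J_j$. Together, these jobs contribute at most $2n$ to $\omega_J(D_J(\sigma))$ in expectation. By Markov's inequality, their contribution exceeds $8n$ with probability at most $1/4$.

With probability at least $1/2$, therefore, $\omega_J(D_J(\sigma))\le8n$. In that case $D_J(\sigma)=[n]$, because a job immediately before this suffix would itself belong to $D_J(\sigma)$. ∎

**Optimistic losses.** Fix an instance and a stage $s\le J$, and define:

- $F_s:=\{j:a^s_j\ge\lambda/N\}$.
- $H_s$ consists of the $\kappa$ jobs with the largest values $p_ja^s_j$ among the jobs with $0<a^s_j<\lambda/N$. Ties are broken by index. If there are fewer than $\kappa$ such jobs, $H_s$ contains all of them.
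- $\theta_s$ is the largest value $p_ja^s_j$ outside $F_s\cup H_s$, or $0$ if no job remains.

Put
$$U_s(X):=p(F_s)+p(X\cap H_s)+8n\theta_s .$$
If $\omega_s(X)\le8n$, then every $j\in X\setminus(F_s\cup H_s)$ has $a^s_j>0$ and $p_j\le\theta_s/a^s_j$. Consequently, $p(X)\le U_s(X)$.

Let $s_i(\sigma)$ be the first stage $s\le J$ with $i\in D_s(\sigma)$. Define
$$\hat\ell_i(\sigma):=\frac1n\Bigl(\tau_i-U_{s_i(\sigma)}\bigl(X_i(\sigma)\bigr)\Bigr)_+ .$$
If there is no such stage, put $s_i(\sigma):=\infty$ and $\hat\ell_i(\sigma):=0$. In both cases,
$$0\le\hat\ell_i(\sigma)\le\tilde\ell_i(\sigma)\le\ell_i(\sigma).\tag{4}$$

The following procedure uses $\mu$ and does not use the instance.

**Algorithm 1: Merge$(\mu)$**

1. Draw $\sigma_1,\dots,\sigma_N$ independently from $\mu$.
2. For $s=0,\dots,J$, and within each stage for $v=1,\dots,N$, scan the suffix $D_s(\sigma_v)$ from last to first. Put each job that has not yet been placed in the last free position.
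3. Fill any remaining positions arbitrarily, and return the resulting schedule $\pi$.

**Lemma 7.** *For every $\mu$, every instance, and every job $i$,*
$$\mathbb E[\ell_i(\pi)]\le N\mu(\hat\ell_i)+2/T .$$

*Proof.* Let $R_0:=\emptyset$ and $R_s:=\bigcup_vD_{s-1}(\sigma_v)$. These are the jobs placed before stage $s$. Call the sample *good* if the following hold:

- (a) Step 2 places every job.
- (b) $F_s\subseteq R_s$ for every $s\le J$.
- (c) $\omega_s(R_s\cap H_s)\ge16n$ for every $s\le J$ with $\theta_s>0$.

Conditions (b) and (c) are trivial at $s=0$. By Lemma 6, (a) fails with probability at most $2^{-N}$. For $s\ge1$, each set $D_{s-1}(\sigma_v)$ contains $j$ with probability at least $a^s_j$. Hence (b) fails at stage $s$ with probability at most $ne^{-\lambda}$.

For (c), fix $s\ge1$ with $\theta_s>0$, so that $|H_s|=\kappa$. Define
$$Z_v:=\frac1{16n}\,\omega_s\Bigl(H_s\cap\bigcup_{u\le v}D_{s-1}(\sigma_u)\Bigr),\qquad Z_0:=0 .$$
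Without its first job, a suffix $D_{s-1}(\sigma)$ has weight at most $8n$ under $\omega_{s-1}$, and hence also under $\omega_s$. Its first job, if it lies in $H_s$, has weight at most $2^h\le8n$. Therefore $0\le Z_v-Z_{v-1}\le1$.

Every job of $H_s$ has weight greater than $N/\lambda$. If $Z_{v-1}<1$, the first $v-1$ suffixes thus cover fewer than $16n\lambda/N\le\kappa/2$ jobs of $H_s$. Each uncovered job adds at least $1/(16n)$ to $Z_v$ in conditional expectation. The conditional mean of the increment is then at least $\kappa/(32n)\ge\lambda/N$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
$$\mathbb E\bigl[e^{-Z_v}\mathbf 1\{Z_v<1\}\bigr]\le e^{-\lambda/(2N)}\,\mathbb E\bigl[e^{-Z_{v-1}}\mathbf 1\{Z_{v-1}<1\}\bigr].$$
Iterating gives $\Pr[Z_N<1]\le e^{1-\lambda/2}$. As $N\ge\lambda$, the sample fails to be good with probability at most
$$2^{-N}+J\bigl(ne^{-\lambda}+e^{1-\lambda/2}\bigr)\le4nJe^{-\lambda/2}\le1/T .$$

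Now take a good sample, and suppose that $i$ is placed during the scan of $D_s(\sigma_v)$. Then $s=s_i(\sigma_v)$, since otherwise $i$ would have been placed earlier. Put $X:=X_i(\sigma_v)$. All jobs of $X\cup R_s$ have already been placed, so they follow $i$ in $\pi$.

Each $j\in H_s$ satisfies $p_j\ge\theta_s/a^s_j$, and $\omega_s(X)\le8n$. Conditions (b) and (c) therefore give
$$p(X_i(\pi))\ge p(F_s)+p(X\cap H_s)+\theta_s\,\omega_s\bigl((R_s\cap H_s)\setminus X\bigr)\ge U_s(X).$$
Thus $\tilde\ell_i(\pi)\le\sum_v\hat\ell_i(\sigma_v)$ on good samples. Take expectations, and add $1/T$ for the other samples and $1/T$ for rounding. ∎

### 4.3 A Matching Upper Bound

To choose $\mu$, we use a form of the Kesselheim–Singla reduction [10] that needs no advance knowledge of the optimum.

**Lemma 8.** *There is a deterministic rule that chooses a distribution $\mu_t$ on $\mathfrak S_n$ from $z^{(1)},\dots,z^{(t-1)}$ such that, for every sequence of functions $z^{(t)}:\mathfrak S_n\to[0,1]^n$,*
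$$\Bigl\|\sum_t\mu_t(z^{(t)})\Bigr\|\le32(\ln n+2)\Bigl(\min_\sigma\Bigl\|\sum_tz^{(t)}(\sigma)\Bigr\|+n\ln n\Bigr).$$

See Appendix A.5 for the proof.

**Theorem 2.** *There is an absolute constant $C$ such that, whenever $C\ln(nT)\le B\le n$, some $B$-bit learner satisfies*
$$\mathbb E[\mathrm{ALG}_T]\le\alpha\bigl(\mathrm{OPT}_T+n^3\ln^2n\bigr),\qquad\alpha=O\Bigl(\frac nB\log^3(nT)\Bigr),$$
*on every fixed sequence of instances.*

*Proof.* In round $t$, the learner obtains $\mu_t$ from Lemma 8 and plays Merge$(\mu_t)$. It draws $(I,s)$ uniformly from the $Q:=n(J+1)$ pairs in $[n]\times\{0,\dots,J\}$. It then requests
$$H_s,\qquad(p_j)_{j\in H_s},\qquad p(F_s),\qquad\theta_s,\qquad\tau_I,$$
computed from $\mu_t$ and the rounded instance.

Each requested value is a multiple of $2^{-h}/T$ in $[0,n^2]$. The message therefore has at most $C\kappa\ln(nT)$ bits, for an absolute constant $C\ge2$. Choose $\kappa:=\lfloor B/(C\ln(nT))\rfloor$, so that $N=O((n/B)\log^2(nT))$.

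Let $\hat\ell^{(t)}$ be the optimistic loss of round $t$, and let $e_I$ be the $I$th unit vector. From the message, the learner can compute
$$z^{(t)}(\sigma):=\hat\ell^{(t)}_I(\sigma)\,\mathbf 1\{s_I(\sigma)=s\}\,e_I$$
for every $\sigma$. It passes this function to the rule of Lemma 8.

The instances are fixed, so $\mu_t$ and $\hat\ell^{(t)}$ are determined by the past. The conditional mean of $z^{(t)}(\sigma)$ is $\hat\ell^{(t)}(\sigma)/Q$. Let $\sigma^\star$ attain $\mathrm{OPT}_T$. Three applications of Lemma 1, together with Lemma 7 and (4), give
$$\mathbb E[\mathrm{ALG}_T]\le2N\,\mathbb E\Bigl\|\sum_t\mu_t(\hat\ell^{(t)})\Bigr\|+4+\ln n,$$
$$\mathbb E\Bigl\|\sum_t\mu_t(\hat\ell^{(t)})\Bigr\|\le2Q\Bigl(\mathbb E\Bigl\|\sum_t\mu_t(z^{(t)})\Bigr\|+\ln n\Bigr),$$
$$\mathbb E\Bigl\|\sum_tz^{(t)}(\sigma^\star)\Bigr\|\le\frac{2\,\mathrm{OPT}_T}Q+\ln n .$$
Lemma 8 holds for every realization, so it links the last two inequalities. We obtain
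$$\mathbb E[\mathrm{ALG}_T]\le256N(\ln n+2)\,\mathrm{OPT}_T+O(NQ\,n\log^2n).$$
Substituting $Q=O(n^2\log n)$ and the bound on $N$ completes the proof. ∎

The bounds together determine the factor at which the regret guarantee of [3] can be retained.

**Corollary 1.** *Fix $\beta\in[0,1]$ and an integer $c\ge15$, and let $B=\lfloor n^\beta\rfloor$ and $T=n^c$. Consider the factors $\alpha\ge1$ for which some assisted $B$-bit learner has expected $\alpha$-regret at most $n^2\sqrt T$ on every sequence. Their infimum is*
$$n^{1-\beta+o(1)} .$$
*For $\beta>0$, the same holds without assistance. For bandit learners, the infimum is $n^{1-o(1)}$.*

*Proof.* We have $T/n^5>n^2\sqrt T$. For $\beta<1$ and for bandit learners, the lower bound follows from Theorem 1 with arbitrarily small $\varepsilon$. For $\beta=1$, it is trivial.

The upper bound follows from Theorem 2 when $\beta>0$. It follows from Proposition 1 when $\beta=0$ and for bandit learners. In each case the additive term is at most $n^{4+o(1)}$. ∎

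## 5 Conclusion and Future Work

Over sufficiently long polynomial horizons, the optimal factor for adversarial OMMT is inversely proportional to the number of feedback bits, up to a factor $n^{o(1)}$. We do not know whether this remaining gap can be made polylogarithmic, or how the factor decreases over superpolynomial horizons. The learner of Theorem 2 maintains $n!$ weights, so it identifies the information that is needed but is not computationally efficient. It also relies on a computed summary of the instance. Whether the same trade-off holds when the learner may only inspect $B$ individual processing times remains open.

## A Omitted Proofs

### A.1 Proof of Lemma 1

On $[0,1]$, we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Successive conditioning gives $\mathbb E e^{Z_i}\le1$ for each of the choices
$$Z_i=\sum_t\bigl(Y_i^{(t)}-2\bar Y_i^{(t)}\bigr),\qquad Z_i=\sum_t\bigl(\bar Y_i^{(t)}/2-Y_i^{(t)}\bigr).$$
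By Jensen's inequality, $\mathbb E\max_iZ_i\le\ln\sum_i\mathbb Ee^{Z_i}\le\ln n$. The two choices yield the two claims. ∎

### A.2 Proof of Proposition 1

Fix a schedule $\sigma^\star$, and number the jobs $1,\dots,n$ from its last job to its first. Let $G_i(t)$ be the learner's cumulative loss on job $i$ after round $t$. Put
$$G^*_i(t):=\max_{j\le i}G_j(t),\qquad G^*_0(t):=0,\qquad c_i(s,t):=\sum_{s<u\le t}\ell_i^{(u)}(\sigma^\star).$$

Let $s\le t$ be the last round in which some job $j<i$ precedes $i$ in the learner's schedule, or $s=0$ if there is none. The sorting rule gives $G_i(s)\le G^*_{i-1}(s)+1$. In rounds $s+1,\dots,t$, all of $X_i(\sigma^\star)$ follows $i$, so job $i$ loses at most $c_i(s,t)$ in total. Hence
$$G_i^*(t)\le1+\max_{0\le s\le t}\bigl(G^*_{i-1}(s)+c_i(s,t)\bigr).$$
Iterating gives
$$\mathrm{ALG}_T\le n+\max_{0\le t_0\le\dots\le t_n=T}\ \sum_{i=1}^nc_i(t_{i-1},t_i).\tag{5}$$
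If $\sigma^\star$ is optimal in hindsight, each summand is at most $\mathrm{OPT}_T$. This proves the first claim.

For i.i.d. instances, let $\sigma^\star$ minimize $\|\mathbb E\ell(\sigma)\|$, and call the minimum $L^\star$. The maximum in (5) ranges over at most $(T+1)^n$ sums. Each has at most $T$ independent terms in $[0,1]$, with means at most $L^\star$. Hoeffding's exponential moment bound [7] gives
$$\mathbb E[\mathrm{ALG}_T]\le n+TL^\star+\sqrt{Tn\ln(T+1)/2}.$$
Applying the same bound to one coordinate of largest mean for each schedule gives
$$\mathbb E[\mathrm{OPT}_T]\ge TL^\star-\sqrt{T\ln(n!)/2}.$$
The second claim follows when $T\ge n$. When $T<n$, the regret is at most $T\le\sqrt{nT}$. ∎

### A.3 Proof of Lemma 2

Choose the sets $\Gamma(x)$ independently and uniformly. For a fixed set $Y$ of size $y\le K$,
$$\Pr\bigl[|\Gamma(x)\cap Y|\ge L\bigr]\le\binom yL\Bigl(\frac mM\Bigr)^L\le\Bigl(\frac{Km}M\Bigr)^L\le n^{-\eta L}=n^{-4g}.$$
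Put $u:=\lceil y/g\rceil$. There are at most $n^{y+u}\le n^{2gu}$ ways to choose $Y$ and $u$ distinct indices. The property therefore fails for size $y$ with probability at most $n^{-2gu}\le n^{-2}$. Summing over $1\le y\le K\le n$ gives a failure probability below $1$. ∎

### A.4 Proof of Lemma 5

Let $\chi_S(A):=(-1)^{|A\cap S|}$ and $\hat f(S):=\mathbb E[f\chi_S]$, with expectation over uniform $A$. The hypercontractive inequality [12, Chapters 9 and 10] states that, for real $f$ and $0\le\delta\le1$,
$$\sum_{S\subseteq[m]}\delta^{|S|}\hat f(S)^2\le\bigl(\mathbb E|f|^{1+\delta}\bigr)^{2/(1+\delta)} .$$

Let $f_y$ be the indicator of $\psi(A)=y$. Conditioning on odd intersection with $S$ gives the density $1-\chi_S$, so
$$\mathrm{TV}(\nu_S,\nu)=\frac12\sum_y|\hat f_y(S)| .$$
The Cauchy–Schwarz inequality and hypercontractivity with $\delta=1/b$ give
$$\mathbb E_S|\hat f_y(S)|\le b^{k/2}\binom mk^{-1/2}\nu(y)^{b/(b+1)} .$$
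There are at most $2^b$ values $y$, so concavity gives $\sum_y\nu(y)^{b/(b+1)}\le2^{b/(b+1)}\le2$. The claim follows from $\binom mk\ge(m/k)^k$. ∎

### A.5 Proof of Lemma 8

First suppose that we know a number $u\ge n\ln n$ such that $\|\sum_tz^{(t)}(\sigma^\star)\|\le u$ for some $\sigma^\star$. Set $\rho:=1/(8u)$, and define
$$v^{(t)}:=\sum_{s\le t}\mu_s(z^{(s)}),\qquad\Phi_t:=\sum_ie^{\rho v_i^{(t)}},\qquad q_i^{(t)}:=\frac{e^{\rho v_i^{(t-1)}}}{\Phi_{t-1}} .$$
Use the scalar losses $f^{(t)}(\sigma):=\langle q^{(t)},z^{(t)}(\sigma)\rangle\in[0,1]$ and the exponential weights [8]
$$\mu_t(\sigma)\propto\exp\Bigl(-\sum_{s<t}f^{(s)}(\sigma)\Bigr).$$
In round $t$, the total weight is multiplied by at most $1-\mu_t(f^{(t)})/2$. Comparing it with the weight of $\sigma^\star$ gives
$$\sum_t\mu_t(f^{(t)})\le2\Bigl(\sum_tf^{(t)}(\sigma^\star)+\ln n!\Bigr).$$

Put $\Lambda:=\ln(\Phi_T/n)$. The bound $e^y\le1+2y$ on $[0,1]$ gives $\Lambda\le2\rho\sum_t\mu_t(f^{(t)})$. Since $\Phi_t$ is nondecreasing,
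$$\bigl(q_i^{(t+1)}-q_i^{(t)}\bigr)_+\le\frac{e^{\rho v_i^{(t)}}-e^{\rho v_i^{(t-1)}}}{\Phi_t}.$$
Summing over $i$ and $t$ yields
$$\sum_i\max_tq_i^{(t)}\le1+\sum_t\Bigl(1-\frac{\Phi_{t-1}}{\Phi_t}\Bigr)\le1+\Lambda .$$
Thus $\sum_tf^{(t)}(\sigma^\star)\le u(1+\Lambda)$. Combining these bounds with $\ln n!\le u$, we get
$$\Lambda\le4\rho u(2+\Lambda)=1+\Lambda/2 .$$
Hence $\Lambda\le2$, and $\|v^{(T)}\|\le\rho^{-1}\ln\Phi_T\le8u(\ln n+2)$.

In general, use in round $t$ the smallest $u\in\{2^jn\ln n:j\ge0\}$ such that
$$u\ge1+\min_\sigma\Bigl\|\sum_{s<t}z^{(s)}(\sigma)\Bigr\|,$$
and restart whenever $u$ changes. During the rounds that use a given value $u$, some schedule has cumulative loss at most $u$ in every coordinate, so the bound above applies. The values of $u$ that are used sum to at most
$$4\Bigl(\min_\sigma\Bigl\|\sum_tz^{(t)}(\sigma)\Bigr\|+n\ln n\Bigr).$$
The triangle inequality completes the proof. ∎
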